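# Hidden Hierarchies and the Approximability of Energies with Label Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Many energies in vision combine data costs, metric smoothness costs and a cost for each label used. With only one of the two regularizers, such an energy can be approximated within a logarithmic factor. We show that with both, approximability is governed by the height $\tau$ of the tallest well-separated hierarchy inside the metric. For $n$ variables, $k$ labels and non-negative costs, we give a randomized polynomial-time algorithm with ratio $(\log n)^{O(\tau)}\log k$. Its core is a greedy recursion of graph cuts. Conversely, on every efficiently constructible family of metrics with growing $\tau$, ratio $2^{o(\tau/\log\tau)}$ is impossible unless 3-SAT has randomized subexponential algorithms. For metrics with a polynomially bounded ratio of distances, the best polynomial-time ratio is $2^{\Theta(\sqrt{\log N\log\log N})}$, where $N=n+k$, unless NP has randomized quasi-polynomial algorithms. This last lower bound already holds for total variation on a chain with equal label costs.

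**Keywords** Energy minimization · Label costs · Metric labeling · Graph cuts · Hardness of approximation

## 1 Introduction

Two priors recur throughout low-level vision. One says that neighbouring variables should take similar labels. The other says that the whole solution should use few labels. Segmentation, motion estimation and geometric model fitting often need both.

Each prior is well understood alone. Metric smoothness costs admit an $O(\log k)$-approximation for $k$ labels. Per-label costs give a set cover problem, for which the greedy algorithm of Hochbaum (1982) has ratio about $\ln n$ for $n$ variables.

Much less is known about their sum. The guarantee for the hierarchical fusion algorithm of Delong et al. (2012b) has an additive term equal to the total cost of all labels, which can be arbitrarily larger than the optimum. Those authors asked whether Hochbaum's algorithm could serve inside a hierarchical scheme, and whether her approach survives the addition of smoothness costs.

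We show that the approach survives but its logarithmic guarantee does not, and we identify what replaces it. A small special case shows the effect. Given sets $\Lambda_1,\dots,\Lambda_n\subseteq\{0,\dots,k-1\}$ and a number $\lambda\ge0$, choose $f_p\in\Lambda_p$ to minimize

$$\sum_{p=1}^{n-1}|f_p-f_{p+1}|\;+\;\lambda\,\big|\{f_1,\dots,f_n\}\big|. \tag{1}$$

The first term alone is minimized by dynamic programming, and the second alone is set cover. For the sum, the best polynomial-time ratio is $2^{\Theta(\sqrt{\log N\log\log N})}$ with $N=n+k$, unless NP has randomized quasi-polynomial algorithms. This grows faster than every power of $\log N$ and more slowly than every power of $N$.

The cause is a hierarchy that the modeler never declared. An interval of integers contains tight clusters, which contain tighter clusters, and so on. Smoothness costs can force variables to agree on a cluster at each scale, and then the difficulty of covering multiplies across scales. We prove that this happens in any metric containing such a hierarchy. We also prove that a metric without a tall one can be replaced by a shallow random tree, on which graph cuts do well.

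## 2 Review of Related Work

Let $\mathcal P$ be a set of $n$ variables, $\mathcal L$ a set of $k$ labels and $\mathcal N$ a set of neighbouring pairs. We assume $n,k\ge4$, write $N=n+k$, and take logarithms to base 2. The energy of a labeling $f:\mathcal P\to\mathcal L$ is

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{pq\in\mathcal N}w_{pq}V(f_p,f_q)+\sum_{\alpha\in f(\mathcal P)}H(\alpha). \tag{2}$$

The three sums are denoted $D(f)$, $V(f)$ and $H(f)$. All costs and weights are non-negative rationals. The smoothness cost $V$ is a metric, positive on distinct labels, and its *spread* is

$$c=\frac{\max_{\alpha\ne\beta}V(\alpha,\beta)}{\min_{\alpha\ne\beta}V(\alpha,\beta)}.$$

We write $f^*$ for an optimum. A randomized algorithm has ratio $\rho$ if its expected energy is at most $\rho E(f^*)$.

**Table 1** Guarantees for energies of the form (2). The last two rows are proved here.

| paper | $V$ | $H$ | guarantee |
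|---|---|---|---|
| Hochbaum (1982) | none | per-label | $O(\log n)$ |
| Boykov et al. (2001) | metric | none | $2c$ |
| Ishikawa (2003) | linear, convex | none | exact |
| Kleinberg and Tardos (2002), Fakcharoenphol et al. (2004) | metric | none | $O(\log k)$ |
| Chekuri and Ene (2011) | Potts | per-label | $O(\log n)$ |
| Delong et al. (2012a,b) | metric, h-metric | subsets, h-subsets | additive term $\sum H$ |
| this work | metric | per-label | $(\log n)^{O(\tau)}\log k$ |
| this work | metric, $c\le N^{O(1)}$ | per-label | $2^{O(\sqrt{\log N\log\log N})}$ |

The closest algorithmic result is that of Chekuri and Ene (2011), who round a convex relaxation. Replacing a general metric by a Potts cost turns their bound into $O(c\log n)$, which is $O(k\log n)$ for problem (1). We know of no earlier subpolynomial ratio for (1). Kumar and Koller (2009) combine tree embeddings with hierarchical graph cuts, but without label costs.

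On the hardness side, (2) inherits the logarithmic lower bound for set cover (Feige, 1998). It also inherits the bound of Chuzhoy and Naor (2007) for metric labeling. Costs on nested *groups* of labels encode group Steiner tree on trees, whose approximability is roughly $\log^2 N$ (Garg et al., 2000; Halperin and Krauthgamer, 2003). Arbitrary non-metric pairwise terms are far harder (Li et al., 2016). Our lower bounds use only metrics and per-label costs.

Several of our techniques have precedents. Recursive greedy algorithms were developed for Steiner problems by Charikar et al. (1999) and Chekuri et al. (2006). Random partitions whose scale varies from point to point appear in Lee and Naor (2005) and Krauthgamer et al. (2005). Our notion of rank is a metric analogue of the Horton–Strahler number. Our basic hardness gadget adapts the partition systems of Lund and Yannakakis (1994) and Feige (1998). Composing such gadgets along a tree goes back to Halperin and Krauthgamer (2003).

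**Our contributions** For energies of the form (2),

a) we define the *hierarchical rank* $\tau(V)$ and embed every metric into random trees whose depth is at most its rank (Theorem 1);

b) we give a graph cut algorithm, *h-greedy*, with a purely multiplicative bound on such trees, and deduce a bound for every metric (Theorems 2 and 3);

c) we construct hard instances inside every metric of large rank (Theorem 4); and

d) we determine the approximability of problem (1), and of (2) with polynomial spread, up to a constant in the exponent, under the complexity assumption above (Theorem 5).

Section 3 states the known results that we use. Section 4 introduces rank, Section 5 gives the algorithm, and Section 6 proves the general bounds. Section 7 treats linear smoothness costs, and Section 8 lists limitations.

## 3 Review of Cuts, Partitions and Label Cover

### 3.1 Graph cuts

For $A\subseteq\mathcal P$, let $w(\partial A)$ be the total weight of the pairs in $\mathcal N$ with exactly one end in $A$. We use set functions of the form

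$$F(A)=a\,[A\ne\emptyset]+b\,w(\partial A)+\sum_{p\in A}u_p,\qquad a,b,u_p\ge0. \tag{3}$$

Such an $F$ is non-negative and submodular, so $F(A\cup A')\le F(A)+F(A')$.

One graph cut minimizes $F$ plus arbitrary unary terms over the subsets of a given set. We minimize without the first term (Kolmogorov and Zabih, 2004), add $a$, and compare the result with the empty set.

### 3.2 Random partitions

**Fact 1** (Bartal, 1996) *Given a metric $V$ on at most $k$ points and $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ that separates each pair $\alpha,\beta$ with probability $O(\log k)\,V(\alpha,\beta)/\Delta$.*

### 3.3 Label cover

A label cover instance consists of a biregular bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\mathrm{pr}_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. An assignment of symbols to vertices satisfies $e=xy$ if $\mathrm{pr}_e$ sends the symbol of $x$ to the symbol of $y$.

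**Fact 2** (Arora et al., 1998; Raz, 1998; see Feige, 1998) *For $0<\delta<1/2$, a 3-SAT formula of size $m$ can be converted in time $m^{O(\log(1/\delta))}$ into a label cover instance with alphabets of size $\delta^{-O(1)}$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise no assignment satisfies more than a fraction $\delta$ of the edges.*

## 4 Hierarchies Inside a Metric

### 4.1 Separated trees and rank

For sets of labels, $\operatorname{diam}$ denotes the largest distance within a set and $\operatorname{dist}$ the smallest distance between two sets.

**Definition 1** Let $r\ge2$. A single label is an *$r$-separated tree* of height 0. If $X_0,X_1$ are disjoint $r$-separated trees of height $j$ and

$$\operatorname{dist}(X_0,X_1)\ \ge\ r\cdot\max(\operatorname{diam}X_0,\operatorname{diam}X_1),$$

then $X_0\cup X_1$ is an $r$-separated tree of height $j+1$. Let $\operatorname{rank}_r(V)$ be the greatest height of an $r$-separated tree in $V$. The *hierarchical rank* of $V$ is

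$$\tau(V)=\max\{t\ge1:\operatorname{rank}_{2^t}(V)\ge t\}.$$

**Observation 1** *Every proper subtree $X'$ of an $r$-separated tree $X$ has $\operatorname{dist}(X',X\setminus X')\ge r\operatorname{diam}X'$. Also, $\operatorname{rank}_r(V)$ is non-increasing in $r$, and*

$$\operatorname{rank}_r(V)\le1+\frac{\log c}{\log r},\qquad \operatorname{rank}_{2^{\tau(V)+1}}(V)\le\tau(V). \tag{4}$$

The first claim follows by applying the definition at each ancestor of $X'$. The first bound in (4) holds because diameters grow by a factor of at least $r$ per level. The second follows from the maximality of $\tau(V)$.

*Example 1* The Potts metric has $\tau=1$. So does every star metric $V(\alpha,\beta)=a_\alpha+a_\beta$, however large its spread. An h-Potts cost (Delong et al., 2012b) of depth $h$, with transition costs that do not increase down the tree, has $\tau\le h$.

The linear metric $|\alpha-\beta|$ on $\{0,\dots,k-1\}$ has $\tau=\Theta(\sqrt{\log k})$. The upper bound follows from (4). For the lower bound, take the $t$-digit numbers in base $2^{t+2}$ whose digits are all 0 or 1.

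### 4.2 From low rank to shallow trees

Following Delong et al. (2012b), we write $\pi(i)$ for the parent of a tree node $i$, $\mathcal I(i)$ for its children, and $\mathcal L_i$ for the leaves below it.

**Definition 2** A *graded tree* of depth $h$ is a rooted tree whose leaves are the labels, all at depth $h$. Nodes with one child are allowed. Each non-root node $i$ has a weight $b_i\ge0$, with $b_i\le b_{\pi(i)}$ unless $\pi(i)$ is the root. The distance $d(\alpha,\beta)$ is the sum of $b_i$ over the nodes for which $\mathcal L_i$ contains exactly one of $\alpha,\beta$.

The next theorem bounds the depth of a tree embedding by the rank, with no dependence on the spread.

**Theorem 1** *Given a metric $V$ and an integer $r\ge2$, one can in polynomial time compute an integer $h\le\operatorname{rank}_r(V)$ and sample a graded tree of depth $h$ such that, for all labels $\alpha,\beta$,*

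$$d(\alpha,\beta)\ge V(\alpha,\beta)\ \text{ always},\qquad \mathbb E\,d(\alpha,\beta)\le O(h^2r\log k)\,V(\alpha,\beta).$$

*Proof* We first construct $h$ scale functions that account for all distances, and then partition the labels at each scale.

*Scales.* Put $R=2r+2$ and $\rho_0\equiv0$. Call distinct labels $\beta,\gamma$ *$j$-far* if

$$V(\beta,\gamma)\ge R\max(\rho_j(\beta),\rho_j(\gamma)).$$

If there is no $j$-far pair, stop and set $h=j$. Otherwise define

$$\rho_{j+1}(\alpha)=\min_{\beta,\gamma\ j\text{-far}}\ \max\big(V(\alpha,\beta)+\rho_j(\beta),\ V(\alpha,\gamma)+\rho_j(\gamma)\big).$$

Each $\rho_j$ is 1-Lipschitz, which gives $\rho_{j+1}\ge\rho_j$. Every pair is 0-far, so $h\ge1$, and $\rho_1>0$.

We claim that the closed ball of radius $\rho_j(\alpha)$ about $\alpha$ contains an $r$-separated tree of height $j$. This is clear for $j=0$. For the inductive step, take the pair $\beta,\gamma$ attaining the minimum, and let $\rho=\max(\rho_j(\beta),\rho_j(\gamma))$. The trees of height $j$ around $\beta$ and $\gamma$ have diameter at most $2\rho$. Their distance is at least $V(\beta,\gamma)-2\rho$, which is positive and at least $2r\rho$. Their union is the required tree. Hence the construction stops with $h\le\operatorname{rank}_r(V)$.

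Fix $\alpha\ne\beta$, and write $\delta=V(\alpha,\beta)$ and $m_j=\max(\rho_j(\alpha),\rho_j(\beta))$. Let $j^*\in\{1,\dots,h\}$ be the first index for which the pair is not $j^*$-far. Using this same pair in the definition of $\rho_{j^*}$ gives

$$\delta/R<m_{j^*}\le\delta+\delta/R\le2\delta. \tag{5}$$

*Partitions.* For each $j=1,\dots,h$, sample a partition $\Pi_j$ as follows. Choose $\theta$ uniformly in $[0,1)$ and group the labels $\gamma$ by the integer $e=\lfloor\log\rho_j(\gamma)+\theta\rfloor$. Then split group $e$ using Fact 1 with $\Delta=2^{e-2}$.

Within group $e$ we have $2^{e-1}<\rho_j<2^{e+1}$. So every part $S$ of $\Pi_j$ satisfies

$$\operatorname{diam}S<\rho_j(\gamma)/2\quad\text{for all }\gamma\in S. \tag{6}$$

If $\delta\le m_j/2$, then $\alpha,\beta$ fall in different groups with probability at most $\log\frac{m_j}{m_j-\delta}\le2\delta/m_j$. If they fall in the same group, its $\Delta$ exceeds $m_j/8$. Therefore

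$$\Pr[\Pi_j\text{ separates }\alpha,\beta]\le O(\log k)\,\delta/m_j. \tag{7}$$

This bound holds trivially when $\delta>m_j/2$.

*The tree.* The nodes of level $j$ are the parts of the common refinement of $\Pi_h,\dots,\Pi_j$, with level $h$ directly below the root. Give a node $S$ of level $j$ the weight $b_S=R\max_{\gamma\in S}\rho_j(\gamma)$. These weights do not increase down the tree.

By (5) and (6), $\Pi_{j^*}$ always separates $\alpha$ from $\beta$. Thus level 1 consists of singletons, and $d(\alpha,\beta)\ge Rm_{j^*}>\delta$.

By (6) and the Lipschitz property, the level-$j$ nodes containing $\alpha$ or $\beta$ have weight at most $\frac32Rm_j$. They are different nodes only if some $\Pi_i$ with $i\ge j$ separates the pair. Since $m_i\ge m_j$, inequality (7) gives

$$\mathbb E\,d(\alpha,\beta)\le\sum_{j=1}^h3Rm_j\sum_{i=j}^hO(\log k)\frac{\delta}{m_i}=O(h^2r\log k)\,\delta.\qquad\blacksquare$$

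## 5 Hierarchical Greedy Algorithm (h-greedy)

In this section the smoothness cost is the distance $d$ of a graded tree of depth $h$. We also allow a cost $H_i\ge0$ at every non-root node, paid if any label of $\mathcal L_i$ is used. Define

$$F_i(A)=H_i\,[A\ne\emptyset]+b_i\,w(\partial A)+\begin{cases}\sum_{p\in A}D_p(i)&\text{if $i$ is a leaf,}\\0&\text{otherwise.}\end{cases}$$

Each $F_i$ has the form (3), and the energy is

$$E_{\rm tree}(f)=\sum_{i\ne\text{root}}F_i\big(\{p:f_p\in\mathcal L_i\}\big). \tag{8}$$

The algorithm works with overlapping sets and produces a labeling only at the end.

**Definition 3** A *cover at node $j$* assigns a set $A_i\subseteq\mathcal P$ to each node $i$ in the subtree of $j$, so that the set of each internal node lies in the union of its children's sets. Its *top set* is $A_j$. Its *cost* is $\sum_iF_i(A_i)$, where $F_{\rm root}=0$.

The node-by-node union of several covers is a cover, and costs at most the sum of their costs.

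**Lemma 1** *A cover at the root with top set $\mathcal P$ yields a labeling whose energy (8) is at most $2h$ times the cost of the cover.*

*Proof* Order the children of each node by non-increasing weight. Send each variable down from the root, always to the first child whose set contains it. The cover already pays for all the resulting data and label costs.

Suppose neighbours $p,q$ first part ways at siblings $i,i'$, with $p$ going to the earlier sibling $i$. Then $p\in A_i$ and $q\notin A_i$, so the cover pays $w_{pq}b_i$ for this pair. The distance $d(f_p,f_q)$ is a sum of at most $2h$ weights, each at most $b_i$. ■

Hochbaum's algorithm looks for a label that covers variables at a low price per variable. We put the same question to a whole subtree. The call OFFER$(j,U,\lambda)$ offers node $j$ a price $\lambda>0$ for each variable of $U$ that it covers.

The difficulty is the boundary term. The children of $j$ may cover scattered variables cheaply, while $j$ needs a region with a short boundary and no holes. We therefore keep a candidate region $A$ and repeatedly double the price offered to the children for filling its holes. After each doubling, a graph cut discards the parts of $A$ whose holes have become too expensive. Let $\ell=\lceil\log n\rceil+2$.

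OFFER$(j,U,\lambda)$ — returns a cover at a non-root node $j$

```
 1  if j is a leaf
 2      return a set A minimizing F_j(A) − λ|A ∩ U|          // graph cut
 3  A := 𝒫
 4  repeat                                                   // one phase
 5      u := |A ∩ U|;  if u = 0, return the empty cover
 6      C := ∅;  discard all stored child covers
 7      for s = 0, …, ℓ−1                                    // one round
 8          μ := 2^s λu/n
 9          for each child i of j
10              store OFFER(i, A∖C, μ) and add its top set to C
11          A := argmin over A' ⊆ A of
                   F_j(A') − λ|A' ∩ U| + μ|A'∖C|             // graph cut
12  until |A ∩ U| > u/2
13  return top set A with the union of the stored child covers
```

Each phase other than the last at least halves $u$, so a call has at most $\ell^2$ rounds.

Let $f^*$ minimize (8). Put $P_i^*=\{p:f_p^*\in\mathcal L_i\}$, and let $E_j^*$ be the sum of $F_i(P_i^*)$ over the subtree of $j$.

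**Lemma 2** *If $j$ has height $\eta$, then OFFER$(j,U,\lambda)$ returns a cover whose cost and top set $A$ satisfy*

$$\text{cost}\le(4\ell)^\eta\,\lambda\,|A\cap U|, \tag{9}$$

$$\lambda\,|(P_j^*\cap U)\setminus A|\le\ell^{2\eta}E_j^*. \tag{10}$$

*Proof* We use induction on $\eta$. At a leaf, comparing $A$ with $\emptyset$ gives (9), and comparing it with $A\cup P_j^*$ gives (10). Now let $j$ be internal.

*Validity and cost.* The empty cover satisfies (9), so suppose the call returns on line 13, and consider its last phase. Comparison with $\emptyset$ shows that after each execution of line 11,

$$F_j(A)+\mu|A\setminus C|\le\lambda|A\cap U|\le\lambda u. \tag{11}$$

In the last round $\mu\ge2\lambda u$, so (11) forces $A\subseteq C$. The output is therefore a cover.

Let $\kappa=(4\ell)^{\eta-1}$. By induction, each child cover costs at most $\kappa\mu$ times the number of variables it removes from $A\setminus C$. The child covers of one round thus cost at most $\kappa\mu|A\setminus C|$, with $A$ and $C$ taken at the start of the round. This is at most $\kappa\lambda u$ when $s=0$. When $s>0$ it is at most $2\kappa\lambda u$, by (11) for the preceding round. Since $u<2|A\cap U|$ at the end, the total cost is at most

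$$\lambda|A\cap U|+(2\ell-1)\kappa\lambda u\le4\ell\kappa\lambda|A\cap U|.$$

*Missed variables.* Write $P^*=P_j^*$ and $G=\ell^{2(\eta-1)}\sum_{i\in\mathcal I(j)}E_i^*$. Consider any round of any phase, and let $C$ have its value just before line 11. Every variable of $A\setminus C$ was offered to every child and taken by none. Summing (10) over the children gives

$$\mu\,|(P^*\cap A)\setminus C|\le G.$$

Let line 11 replace $A$ by $A^+$. We compare $A^+$ with the feasible set $A^+\cup(P^*\cap A)$ and then apply submodularity:

$$\begin{aligned}\lambda\,|P^*\cap U\cap(A\setminus A^+)|&\le F_j\big(A^+\cup(P^*\cap A)\big)-F_j(A^+)+G\\&\le F_j(P^*\cap A)-F_j(P^*\cap A^+)+G.\end{aligned}$$

The set $A$ starts at $\mathcal P$ and only shrinks, even across phases, so these inequalities telescope. For the final $A$,

$$\lambda\,|(P^*\cap U)\setminus A|\le F_j(P^*)+\ell^2G\le\ell^{2\eta}E_j^*.$$

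If the call returns on line 5, then $A\cap U=\emptyset$, and replacing $A$ by $\emptyset$ leaves the left side unchanged. ■

At the root we raise the price until every variable is covered. Scale the costs so that every $F_i$ takes integer values.

h-GREEDY

```
1  U := 𝒫;  λ := 1 / (2n (4ℓ)^(h−1))
2  while U ≠ ∅                                               // one pass
3      for each child i of the root
4          store OFFER(i, U, λ) and remove its top set from U
5      λ := 2λ
6  return the labeling given by Lemma 1 for the union of the stored covers
```

**Theorem 2** *On a graded tree of depth $h$, h-greedy returns a labeling $\hat f$ with*

$$E_{\rm tree}(\hat f)\le4h\ell\,(4\ell^3)^{h-1}E_{\rm tree}(f^*)\le(2\ell)^{3h}E_{\rm tree}(f^*).$$

*It makes polynomially many passes, each with at most $hk\,\ell^{2h-2}$ graph cuts.*

*Proof* Write $E^*=E_{\rm tree}(f^*)$, $\kappa=(4\ell)^{h-1}$ and $\nu=\ell^{2(h-1)}$. By (9), a pass costs at most $\kappa\lambda|U|$, with $U$ taken at its start. By (10), the set left after a pass at price $\lambda$ satisfies

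$$\lambda|U|\le\nu E^*. \tag{12}$$

If $E^*=0$, there is one pass. Its cost is an integer of size at most $1/2$, hence zero.

Otherwise $E^*\ge1$. The passes with $\lambda\le\nu E^*/n$ include the first one, and by a geometric sum they cost at most $2\kappa\nu E^*$ together. For each later pass, (12) applied to the preceding pass shows that the cost is at most $2\kappa\nu E^*$ and that $\lambda\le2\nu E^*$. So there are at most $\ell-1$ later passes. The cover costs at most $2\ell\kappa\nu E^*$, and Lemma 1 gives the bound.

There are $O(\log(n\kappa\nu E^*))$ passes. In each, a node of depth $i$ is called at most $\ell^{2(i-1)}$ times. A call makes one cut of its own at a leaf and at most $\ell^2$ elsewhere. ■

For $h=1$ this is an $O(\log n)$-approximation for Potts and star metrics with label costs, using graph cuts alone.

## 6 Approximation Bounds for Every Metric

### 6.1 Upper bound

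**Theorem 3** *There is a randomized polynomial-time algorithm for energy (2) whose ratio, for every $r\ge2$, is at most*

$$O(r\log k)\cdot(3\ell)^{3\operatorname{rank}_r(V)}. \tag{13}$$

*In particular, its ratio is at most each of*

$$(\log n)^{O(\tau(V))}\log k\qquad\text{and}\qquad 2^{O(\sqrt{\log c\,\log\log n})}\cdot O(\log^3n\,\log k). \tag{14}$$

*Proof* For each power of two $r$ with $2\le r\le n$, sample a tree by Theorem 1. If its depth satisfies $(3\ell)^{3h}\le n$, run h-greedy on it with the label costs placed at the leaves. This takes polynomial time.

We have $E\le E_{\rm tree}$ for every labeling. For an optimum $f^*$ of $E$, we also have $\mathbb E\,E_{\rm tree}(f^*)\le O(h^2r\log k)E(f^*)$. By Theorem 2 this run has ratio

$$O(h^2r\log k)(2\ell)^{3h}\le O(r\log k)(3\ell)^{3h}.$$

We compute one further candidate. Drop the label cost term and add $H(\alpha)$ to every $D_p(\alpha)$. This changes each energy by a factor between 1 and $n$. The $O(\log k)$-approximation for metric labeling (Kleinberg and Tardos, 2002; Fakcharoenphol et al., 2004) then has ratio $O(n\log k)$. We return the best candidate.

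Given any $r\ge2$, round it up to a power of two. If that run was made, it achieves (13). If it was skipped, then (13) is $\Omega(n\log k)$ and the extra candidate achieves it.

For (14), apply (4) with $r=2^{\tau(V)+1}$ and with $\log r=\max(1,\sqrt{\log c\log\log n})$. ■

### 6.2 Lower bound

Both of our lower bounds start from one combinatorial problem. A *word* is a string $(d_0,\dots,d_h)$ of digits from $\{0,\dots,Q^2-1\}$. A *test* $z$ specifies a list of words $\Lambda(z,s)$ for each $s\in\{0,1,2\}^h$.

**Definition 4** A *witness* for $z$ is a choice of words $\omega(s)\in\Lambda(z,s)$ with the following property. For $0\le i\le h$, if $s,s'$ agree in their first $i$ letters, then $\omega(s),\omega(s')$ agree in digits $d_0,\dots,d_i$. A set $T$ of words *passes* $z$ if some witness for $z$ uses only words of $T$.

**Lemma 3** *Given a 3-SAT formula of size $m$ and an integer $2\le g\le\log m$, one can compute in time $m^{O(g)}$ a power of two $Q$ with $m\le Q\le m^{O(g)}$ and a positive integer $K\le Q^2$. For every $h\ge1$, one can then construct in time $m^{O(gh)}$ a collection of $M\le Q^h$ tests such that:*

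*a) if the formula is satisfiable, some set of at most $K^h$ words passes every test;*

*b) otherwise, every set $T$ of words passes at most a fraction $|T|/(gK)^h$ of the tests.*

*Proof* See Appendix A. ■

Label costs will count words, and smoothness costs will enforce agreement. In a general metric, different branches of a separated tree may lie at unrelated scales. We therefore give each branch its own variables.

**Theorem 4** *There are a constant $\epsilon_0>0$ and a polynomial-time reduction with the following property. Its input is a metric $V$, a $2^t$-separated tree of height $t$ in $V$, and a 3-SAT formula of size $m$ with $2\le\log m\le\epsilon_0t$. Its output is a number $\Gamma>0$ and an energy (2) with smoothness cost $V$ on a forest of at most $4^t$ variables. If the formula is satisfiable then $E(f^*)\le\Gamma$. Otherwise*

$$E(f^*)\ge2^{\epsilon_0t/\log m}\,\Gamma.$$

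*Proof* Apply Lemma 3 with $g=2$ and $h=\lfloor t/(2\log Q)\rfloor-1$. For small enough $\epsilon_0$ we have $h-2\ge\epsilon_0t/\log m$.

Take a subtree $X$ of height $2(h+1)\log Q$. By reading $2\log Q$ binary choices as one digit, identify its labels with the words. Let $X_\sigma$ be the set of words with prefix $\sigma$. For nonempty $\sigma$, put $\Delta_\sigma=\operatorname{dist}(X_\sigma,X\setminus X_\sigma)>0$. Observation 1 gives $\operatorname{diam}X_\sigma\le2^{-t}\Delta_\sigma$.

*Construction.* Create a variable $(z,s,\sigma)$ for each test $z$, ternary string $s$ and digit string $\sigma$ with $0\le|s|=|\sigma|\le h$. If $|s|<h$, its children are the variables $(z,sa,\sigma d)$ for all letters $a$ and digits $d$. The edge to such a child has weight $2^h/\Delta_{\sigma d}$.

A non-leaf variable may take any label in $X$. A leaf $(z,s,\sigma)$ may take any label in $\Lambda(z,s)\cup(X\setminus X_\sigma)$. Allowed labels have data cost 0, and all others have data cost $2^hM$. Every label cost is $M/K^h$, and $\Gamma=2M$.

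There are at most $2M(3Q^2)^h\le4^t$ variables. Since $2^t\le k$, the construction takes polynomial time.

*Satisfiable case.* For each test $z$, fix a witness $\omega$ within the set given by Lemma 3(a). Extend $\omega$ to shorter strings $s$ by padding $s$ with zeros. Call $(z,s,\sigma)$ *active* if $\sigma$ is a prefix of $\omega(s)$. Give each active variable the label $\omega(s)$, and let every other variable copy its parent.

The root is active. By Definition 4, a child $(z,sa,\sigma d)$ is active exactly when $\sigma d$ is a prefix of $\omega(s)$, and then its parent is active too. An inactive child of an active parent therefore receives a label outside $X_{\sigma d}$, and all its descendants copy that label. Hence every leaf has an allowed label.

Only edges to active children have nonzero cost, and there are at most $2\cdot3^h$ of them per test. Both ends of such an edge lie in $X_{\sigma d}$, so it costs at most $2^{h-t}$. Since $2^t\ge16^{h+1}$, we get $V(f)\le M$. Also $H(f)\le M$, so $E(f)\le\Gamma$.

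*Unsatisfiable case.* We show that $E(f)\ge2^{h-1}M$ for every $f$. We may assume that $f$ uses only allowed labels. Call the edge to $(z,sa,\sigma d)$ *broken* if the parent's label lies in $X_{\sigma d}$ and the child's does not. A broken edge costs at least $2^h$, so we are done if at least half the tests have one.

Suppose test $z$ has no broken edge. For each $s\in\{0,1,2\}^h$, descend from its root, at each step appending the next letter of $s$ and the next digit of the current variable's label. Every variable reached has its label in its own set $X_\sigma$. The leaf reached thus has a label in $\Lambda(z,s)$. Two strings that agree in $i$ letters generate the same digits $d_0,\dots,d_i$. So these leaf labels form a witness for $z$.

If at least half the tests have no broken edge, Lemma 3(b) shows that $f$ uses at least $(2K)^h/2$ labels. Then $H(f)\ge2^{h-1}M$. In both cases $E(f)\ge2^{h-2}\Gamma$. ■

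**Corollary 1** *Let $V_1,V_2,\dots$ be any metrics with $\tau(V_t)=t$. Suppose $V_t$ and a $2^t$-separated tree of height $t$ in it can be computed in time $2^{t^{O(1)}}$. On energies (2) over $V_t$ with at most $4^t$ variables, ratio $2^{O(t\log t)}$ is achievable in randomized polynomial time. Ratio $2^{o(t/\log t)}$ is not, unless 3-SAT has randomized algorithms with running time $2^{O(m^\epsilon)}$ for every $\epsilon>0$.*

*Proof* The upper bound is (14). For the lower bound, fix $a\ge1$ and apply Theorem 4 with $t=\lceil m^{1/a}\rceil$. The gap is at least $2^{\epsilon_0t/(a\log t)}$, which for large $m$ exceeds three times the supposed ratio. By Markov's inequality we can then decide satisfiability with error at most $1/3$. The running time is $2^{t^{O(1)}}$, with an exponent that does not depend on $a$, and $a$ is arbitrary. ■

## 7 Application: Linear Smoothness with Label Costs

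For the linear metric we can close the remaining gap in the exponent. We can also use a chain with unit weights, because repeating a pattern many times acts like a heavy edge.

**Theorem 5** *Energies (2) with $c\le N^{O(1)}$, including problem (1), have a randomized polynomial-time algorithm with ratio $2^{O(\sqrt{\log N\log\log N})}$. Conversely, there is $\epsilon_1>0$ such that problem (1), with an integer $\lambda\le N^{O(1)}$, has no such algorithm with ratio*

$$2^{\epsilon_1\sqrt{\log N\log\log N}},$$

*unless every problem in NP has a randomized algorithm with running time $2^{(\log m)^{O(1)}}$ on inputs of size $m$.*

*Proof* The upper bound follows from (14). The lists in (1) are encoded by data costs larger than the energy of every feasible labeling. An infeasible output can then be replaced by any feasible one.

For the lower bound, apply Lemma 3 and set

$$g=\lfloor\log m\rfloor,\qquad h=\Big\lceil\frac{\log^2m}{\log g}\Big\rceil,\qquad B=4h(3g)^hQ^2,\qquad\Gamma=2\cdot3^hQ^2B^hM.$$

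*Labels.* Let $k=B^{h+1}$, and identify a word with the integer $\sum_id_iB^{h-i}$. Since $B\ge2Q^2$, the following hold.

- Any two words differ by at most $Q^2B^h$.
- Words that agree in $d_0,\dots,d_i$ differ by at most $Q^2B^{h-i-1}$.
- Words that disagree somewhere in $d_0,\dots,d_i$ differ by at least $B^{h-i}/2$.

Set $\lambda=\lceil\Gamma/K^h\rceil$. Since $K^h\le B^h\le\Gamma$, we have $\lambda K^h\le2\Gamma$.

*The chain.* For $|s|=h$, let the block $W(z,s)$ be a single variable with list $\Lambda(z,s)$. For $|s|=i<h$, let $W(z,s)$ consist of $B$ consecutive fresh copies of

$$W(z,s0)\;W(z,s1)\;W(z,s2).$$

We call each such copy a *triple of level $i$*. The chain is the concatenation, over all tests, of the blocks for the empty string. It has $n=M(3B)^h$ variables.

*Satisfiable case.* Choose witnesses within the set given by Lemma 3(a). Give every copy of the single variable $W(z,s)$ the word $\omega(s)$ from the witness for $z$.

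For each test and each $i<h$, at most $(3B)^{i+1}$ edges join consecutive sub-blocks of a block with $|s|=i$. The ends of such an edge agree in $d_0,\dots,d_i$, so these edges cost at most $3^{i+1}Q^2B^h$ in total. Including the edges between tests,

$$V(f)\le MQ^2B^h(1+3+\dots+3^h)\le\Gamma.$$

The energy is therefore at most $3\Gamma$.

*Unsatisfiable case.* We show that every feasible labeling has energy at least $g^h\Gamma/2$. We may assume $V(f)<g^h\Gamma/2$.

Call a triple of level $i$ *broken* if its labels do not all agree in $d_0,\dots,d_i$. A broken triple has variation at least $B^{h-i}/2$. Triples of the same level are disjoint intervals, so at most $2V(f)B^{i-h}$ triples of level $i$ are broken.

Choose $\iota_0,\dots,\iota_{h-1}$ independently and uniformly from $\{1,\dots,B\}$. Select the top block of every test. In each selected block with $|s|=i<h$, select the $\iota_i$-th triple and its three sub-blocks. A given triple of level $i$ is selected with probability $B^{-i-1}$. So the expected number of selected broken triples is at most

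$$2hV(f)B^{-h-1}<hg^h\Gamma B^{-h-1}=M/2.$$

For some choice, at least half the tests therefore have no selected broken triple. In each of these tests, the labels of the $3^h$ selected variables form a witness. By Lemma 3(b), $f$ uses at least $(gK)^h/2$ labels, and so $H(f)\ge g^h\Gamma/2$.

*Size.* The gap is $g^h/6=2^{\Theta(\log^2m)}$. We have $\log Q=O(\log^2m)$ and $\log B=\Theta(\log^2m)$, so

$$\log N=\Theta(h\log^2m)=\Theta\!\left(\frac{\log^4m}{\log\log m}\right).$$

Hence $\sqrt{\log N\log\log N}=\Theta(\log^2m)$, and the reduction takes quasi-polynomial time. Also $\lambda\le\Gamma\le N^{O(1)}$. For small $\epsilon_1$ the gap exceeds three times the stated ratio, and Markov's inequality completes the proof. ■

## 8 Discussion

**Which smoothness costs tolerate label costs** Bounded hierarchical rank gives a polylogarithmic ratio, whatever the spread. Growing rank rules this out, under the assumptions of Corollary 1. The resulting order of difficulty differs from the familiar one. Without label costs, the linear metric is solvable exactly and Potts is NP-hard. With them, Potts has a logarithmic approximation and the linear metric, by Theorem 5, has no polylogarithmic one.

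**Costs on groups of labels** Theorem 2 allows a shared cost on every subtree. It covers h-Potts costs with all leaves at depth $h$ and transition costs $w_i\le w_{\pi(i)}$, since the weights $b_i=w_{\pi(i)}$ give $V\le d\le2hV$. Theorem 3 extends to costs on arbitrary subsets of at most $s$ labels with an extra factor $s$, by charging each subset's cost to every member. We prove no better bound for large groups unrelated to the metric.

**Remaining gaps** The exponents in Corollary 1 differ by a factor $O(\log^2t)$, and the constant in the exponent of Theorem 5 is undetermined. The tight bound is in terms of $n+k$, so it does not settle the case of very few labels. Theorem 1 uses the triangle inequality, which leaves quadratic and other semi-metric costs open. All our results concern the worst case, and we have not evaluated h-greedy on images.

## A (Proof of Lemma 3)

We first build one level of tests whose soundness bound is *linear* in the size of the solution. Linearity then lets the gap multiply across levels with no loss.

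**Part 1. One level.** Put $J=5g$ and apply Fact 2 with $\delta=16^{-J}$. Regard $\Sigma_Y$ as a subset of $\mathbb F_2^L$, where $L=O(J)$. Define a set $\Phi$ of *families*, a set $\Psi$ of *members*, and the number $K$ by

$$\Phi=\mathbb F_2^J,\qquad\Psi=X\times\Sigma_X,\qquad K=2^J|X|.$$

A *basic test* $z$ is an outcome of the following uniform choices:

- a vertex $y\in Y$ and two independent edges $e_0=x_0y$ and $e_1=x_1y$ incident to it;
- an independent vertex $x_2\in X$;
- an independent scale $j\in\{1,\dots,J\}$, a $J\times L$ matrix $G$ over $\mathbb F_2$, and a vector $v\in\mathbb F_2^J$.

Let $Z$ be the set of outcomes. By biregularity they are equally likely, and each of $x_0,x_1$ is uniform on $X$.

Let $G_j$ be $G$ with all but its first $j$ rows set to zero, and put $\chi(b)=G_jb+v$. For fixed $j$, any $\phi\in\Phi$ and any $b\ne b'$,

$$\Pr[\phi\in\operatorname{range}\chi]\le2^{j-J},\qquad\Pr[\chi(b)=\chi(b')=\phi]=2^{-j-J}. \tag{15}$$

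For each family $\phi$, the test specifies three sets of members:

$$S_a(z,\phi)=\{(x_a,\xi):\chi(\mathrm{pr}_{e_a}(\xi))=\phi\}\quad(a=0,1),\qquad S_2(z,\phi)=\{x_2\}\times\Sigma_X.$$

A set $T\subseteq\Phi\times\Psi$ *meets $z$ in $\phi$* if $\{\psi:(\phi,\psi)\in T\}$ intersects all three sets. It *meets $z$* if it does so in some family.

Suppose an assignment satisfies every edge. In every family, take each $x\in X$ with its assigned symbol. This set has size $K$. It meets each test in the family $\chi(b)$, where $b$ is the symbol assigned to $y$.

Now suppose the formula is unsatisfiable. We claim that every $T$ satisfies

$$\Pr_z[T\text{ meets }z]\le\frac{|T|}{gK}. \tag{16}$$

Fix $\phi$. Let $T_x=\{\xi:(\phi,(x,\xi))\in T\}$, and let $\bar n$ be the average of $|T_x|$ over $X$. Write $n_a=|T_{x_a}|$. Call $(e_0,e_1)$ *exceptional* if $n_0,n_1\le2^J$ and the projected sets $\mathrm{pr}_{e_0}(T_{x_0})$ and $\mathrm{pr}_{e_1}(T_{x_1})$ intersect.

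Exceptional pairs have probability at most $4^J\delta=4^{-J}$. To see this, give each $x$ a random symbol of $T_x$. Independently, give each $y$ the projection of a random symbol of $T_{x_1}$ along a random incident edge $e_1$. Use an arbitrary symbol whenever the set is empty. Conditional on an exceptional pair, $e_0$ is satisfied with probability at least $4^{-J}$. Its overall probability of being satisfied is at most $\delta$, which gives the bound.

Meeting $z$ in $\phi$ also requires $T_{x_2}\ne\emptyset$. This is an independent event of probability at most $\bar n$. So exceptional pairs contribute at most $4^{-J}\bar n\le\bar n/(J2^J)$ to the probability that $T$ meets $z$ in $\phi$.

Next fix a pair that is not exceptional. If its projected sets are disjoint, then by (15) and a union bound, $T$ meets $z$ in $\phi$ with probability at most

$$\frac1{J2^J}\sum_{j=1}^J\min\big(2^j,\ n_0n_12^{-j}\big)\le\frac{4\sqrt{n_0n_1}}{J2^J}\le\frac{2(n_0+n_1)}{J2^J}. \tag{17}$$

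The first inequality splits the sum into two geometric series at $2^j=\sqrt{n_0n_1}$. If the projected sets intersect, then $\max(n_0,n_1)>2^J$. In that case the final bound in (17) follows from the first part of (15), because $\sum_j2^j\le2^{J+1}$.

Averaging over pairs, $T$ meets $z$ in $\phi$ with probability at most $5\bar n/(J2^J)$. The values of $\bar n$ for the different families sum to $|T|/|X|$. A union bound over $\phi$ proves (16).

Since $g\le\log m$, each of $\Phi,\Psi,Z$ has size $m^{O(g)}$. Let $Q$ be the least power of two that is at least $m$, $|\Phi|$, $|\Psi|$ and $|Z|$. Then $K\le Q^2$.

**Part 2. Many levels.** Encode a sequence $(\phi_1,\psi_1,\dots,\phi_h,\psi_h)$ as the word with digits

$$d_0=\phi_1,\qquad d_i=(\psi_i,\phi_{i+1})\ \ (0<i<h),\qquad d_h=\psi_h.$$

Words that encode no sequence appear in no list and can be ignored. The tests are the tuples $z=(z_1,\dots,z_h)\in Z^h$. The list $\Lambda(z,s)$ consists of the sequences with

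$$\psi_i\in S_{s_i}(z_i,\phi_i)\quad\text{for all }i.$$

Every list is nonempty, since each $S_a(z_i,\phi)$ is nonempty for some $\phi$.

In the satisfiable case, let $T_1$ be the set of size $K$ from Part 1. For each basic test, fix a family in which $T_1$ meets it, together with one member of that family in $T_1$ from each of the three sets. Use these choices in every coordinate. Then $\phi_i$ depends only on $z_i$, and $\psi_i$ only on $z_i$ and $s_i$. This gives a witness inside $T_1^h$ and proves (a).

We prove (b) by induction on $h$. The case $h=1$ is (16). For $h>1$, let $T_{\phi,\psi}$ be the set of suffixes of the sequences in $T$ that begin with $\phi,\psi$. For $z'\in Z^{h-1}$, define

$$T(z')=\{(\phi,\psi):T_{\phi,\psi}\text{ passes }z'\}.$$

Suppose $T$ passes $(z_1,z')$. All words of the witness share $\phi_1$. For each $a\in\{0,1,2\}$, the words with $s_1=a$ also share a member $\psi_1\in S_a(z_1,\phi_1)$, and their suffixes form a witness for $z'$. Thus $T(z')$ meets $z_1$. By (16) and the induction hypothesis,

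$$\Pr_z[T\text{ passes }z]\le\frac{\mathbb E_{z'}|T(z')|}{gK}\le\frac1{gK}\sum_{\phi,\psi}\frac{|T_{\phi,\psi}|}{(gK)^{h-1}}=\frac{|T|}{(gK)^h}.\qquad\blacksquare$$
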